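\documentclass{elsarticle}
\biboptions{sort}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\mconc{$M^{\natural}$-concave}
\def\mconcy{$M^{\natural}$-concavity}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert_1}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\begin{frontmatter}
\title{Sparsification of Markets with Gross-Substitute Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $n$ quasi-linear agents with gross-substitute (GS) valuations over $m$ indivisible items, each agent taking at most one unit of each item. We prove that this population can be replaced by a weighted panel of
$O\big(\eps^{-2}\,m\log m\,\log n\,\log(m\log n/\eps)\big)$
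of its members. At every price-vector without ties, the aggregate demands of the panel and of the population differ, in $\ell_1$ norm, by at most an $\eps$-fraction of the total demand. The panel is found in randomized polynomial time. It preserves, within a factor $1\pm\eps$, the consumer surplus at all prices and the optimal welfare for all supplies. For small $\eps\geq m^{-1/2}$ and large $n$, even unit-demand agents may require $\Omega(\eps^{-2}m\log n)$ members. For submodular valuations and small constant $\eps$, the worst-case panel size is quadratic in $m$, up to logarithmic factors. The proof uses the downward flow of GS demand to control all price-vectors by $O(\log n)$ Walrasian equilibria.
\end{abstract}
\end{frontmatter}

\section{Introduction}
A market for a few kinds of indivisible goods may have a very large number of buyers, each with a valuation on exponentially many bundles. Such a market is well behaved when the valuations are \emph{gross-substitute (GS)}: a price-equilibrium then exists \cite{KC82,GS99} and can be computed efficiently \cite{Murota96,PLW20}. Segal-Halevi, Hassidim and Aumann \cite{SHA16} described the response of a GS agent to an arbitrary change in prices. They proved that demand flows downwards, from items whose price rose more to items whose price rose less. They developed this property in order to compare a market with a random sample of its traders \cite{SHA18}, and they suggested using it to analyze shocks such as price-ceilings.

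In this paper we ask how many agents are needed to reproduce the response of the whole market to \emph{every} price-vector. We look for a \emph{panel}: a small set of agents, each counted with a weight, that is chosen once and then used in place of the population. An accurate panel serves several purposes:

(a) Predicting the demand after a shock, without knowing in advance which prices will change or by how much.

(b) Evaluating the welfare from any supply of goods, and finding prices that nearly clear it.

(c) Estimating the gain-from-trade in a two-sided market in which the volumes of different goods are far apart. Unequal volumes are the obstacle to uniform sampling identified in \cite{SHA18}.

We require the error to be small \emph{relative} to the total demand at the given prices. So the panel must be accurate both when everybody buys and when only a handful of agents do. For quasi-linear agents who take at most one unit of each item, our main result is:
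\begin{center}
\emph{\bf Every population of GS agents has an accurate panel\\ whose size is nearly linear in the number of items.}
\end{center}
Precisely, with $n$ agents and $m$ items, relative $\ell_1$ error $\eps$ at all price-vectors without ties is attained by a panel of size
\[
O\big(\eps^{-2}\,m\log m\,\log n\,\log(m\log n/\eps)\big)
\]
(Theorem \ref{thm:main}). There is no dependence on the range of the values or on the sizes of the demanded bundles. Theorem \ref{thm:use} derives applications (b) and (c).

The panel is drawn by a simple rule. For $s=1,2,4,\dots,n$, allocate $s$ units of every item efficiently. Give each agent a score of $1/s$ for every unit that he receives in the allocation with supply $s$. Then sample the agents with probabilities proportional to their total scores, capped at $1$.

\begin{example}
There is one item, and the agents value it at $n,n-1,\dots,1$. A small uniform sample is likely to miss the first agent, and then it predicts no demand at the price $n-1/2$. Under the rule above, the $k$-th agent receives a unit whenever $s\geq k$. His score is of order $1/k$, and the scores add up to about $\log_2 n$. \qed
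\end{example}

With many items there is no single ranking of the agents, and an agent may be important at only one of exponentially many price patterns. The downward flow of demand shows that the few allocations above still detect him.

The bound is close to optimal. For $m^{-1/2}\leq\eps\leq 1/306$ and $n\geq(m/\eps^2)^2$, some populations of unit-demand agents require $\Omega(\eps^{-2}m\log n)$ members (Theorem \ref{thm:lower}). The GS condition cannot be weakened to submodularity. Subadditive populations have panels of size $O(\eps^{-2}m^2\log^2n)$, but some submodular populations require $\Omega(m^2/\log m)$ members for $\eps=1/3$. With complementarities the size may be exponential in $m$ (Theorem \ref{thm:beyond}).

Earlier work on replacing a market by a smaller one gives guarantees of a different kind. \citet{Hsu16} show that prices learned from a sample of buyers generalize to a fresh sample from the same distribution. \citet{Kroer22} compress linear Fisher markets and bound the error by the quality of the compression. Our notion is modeled on the sparsification of graphs \cite{BK96,SS11}. Near-linear sparsifiers are known for sums of norms and of symmetric submodular functions \cite{JLLS23}, and for sums of monotone submodular functions \cite{KPS24}. There is also a general theory for sums of $0/1$-valued functions \cite{BG25}. These results cover special cases, such as the surplus of agents with matroid-rank valuations when every price is either $1/2$ or prohibitive. Demand, however, is a discontinuous vector-valued function of real prices. The general method of sensitivity sampling \cite{LS10,FL11} applies to it and gives the quadratic bound of Theorem \ref{thm:beyond}(a). We know of no earlier near-linear bound for GS demand.

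Our proof follows the familiar scheme of importance sampling and chaining \cite{BLM89,JLLS23}. The new ingredient is Lemma \ref{lem:levels}, which obtains both the sampling probabilities and the chain from Walrasian equilibria.

\section{Model and Notation}
There is a set of items $M=\{1,\dots,m\}$ and a \emph{population} of $n$ agents. Agent $i$ has a valuation $u_i:2^M\to\mathbb{R}$ with $u_i(\emptyset)=0$. Valuations need not be increasing, and prices may have any sign. A bundle is identified with its $0/1$ vector.

Given a price-vector $p\in\mathbb{R}^M$ and a valuation $u$, the net-utility of a bundle $X$ is $u_p(X):=u(X)-p(X)$, where $p(X):=\sum_{x\in X}p_x$. A bundle that maximizes $u_p$ is a \emph{$p$-demand}.

\begin{definition}
A price-vector $p$ is \textbf{generic} if no agent has two bundles with the same net-utility. For generic $p$, we write $P_i(p)$ for the $p$-demand of agent $i$. For $J\subseteq M$, we write $P_i(p|J)$ for his best bundle among the subsets of $J$.
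\end{definition}
The non-generic vectors lie in finitely many hyperplanes. For generic $p$ and weights $w\in\mathbb{R}^n_{\geq0}$, define
\[
D(p):=\sum_i P_i(p),\qquad D_w(p):=\sum_i w_iP_i(p),\qquad H(p):=\norm{D(p)}.
\]
Thus $D(p)$ is the aggregate demand and $H(p)$ is the total number of units demanded.

\begin{definition}
A vector $w\in\mathbb{R}^n_{\geq0}$ is an \textbf{$\eps$-panel} if, for every generic $p$,
\[
\norm{D_w(p)-D(p)}\leq\eps\cdot H(p).
\]
Its \textbf{size} is the number of agents with $w_i>0$.
\end{definition}
The same inequality then holds at every price-vector, if all agents break ties by a common infinitesimal perturbation of the prices. A panel with integer weights is itself a population, consisting of $w_i$ copies of each agent $i$.

\section{$M^\natural$-concavity and Demand-Flow}
\begin{definition}
A valuation $u$ is \textbf{\mconc{}} if, for all bundles $X,Y$ and every $x\in X\setminus Y$, there is a set $Y'\subseteq Y\setminus X$ with $|Y'|\leq1$ such that
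\[
u\big((X\setminus\{x\})\cup Y'\big)+u\big((Y\setminus Y')\cup\{x\}\big)\geq u(X)+u(Y).
\]
\end{definition}
This is equivalent to the GS condition of Kelso and Crawford \cite{FY03}, and we use the two names interchangeably. We need the following standard form of the existence theorem.

\begin{lemma}[\cite{Murota03,Murota96}]\label{lem:eq}
Let $u_1,\dots,u_n$ be GS and let $b\in\{0,\dots,n\}^M$. Let $R_1,\dots,R_n$ be bundles that maximize $\sum_iu_i(R_i)$ subject to $\sum_iR_i=b$. Then there is a price-vector $c$ such that every $R_i$ is a $c$-demand of agent $i$. Such bundles can be computed in polynomial time using value queries.
\end{lemma}

We use the demand-flow property of \cite{SHA16} in a form that counts items. It combines substitutability with the law of aggregate demand \cite{HM05}, and we include a proof for completeness.

\begin{lemma}\label{lem:flow}
Let $u$ be GS, let $P$ be its unique $p$-demand, and let $Q$ be its unique $q$-demand. Suppose that $q_x\geq p_x$ for $x\in J$ and $q_x\leq p_x$ for $x\notin J$. Then:

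(a) $|Q\cap J|\leq|P\cap J|$ and $|Q\setminus J|\geq|P\setminus J|$.

(b) If $q_x=p_x$ for all $x\notin J$, then $P\setminus J\subseteq Q$ and $|Q|\leq|P|$.
\end{lemma}
\begin{proof}
First suppose that only one price changes, say $q_x>p_x$, and that $P\neq Q$. Adding the inequalities $u_p(P)>u_p(Q)$ and $u_q(Q)>u_q(P)$ shows that $x\in P\setminus Q$. By \mconcy{}, there is $Y'\subseteq Q\setminus P$ with $|Y'|\leq1$ such that the bundles $P':=(P\setminus\{x\})\cup Y'$ and $Q':=(Q\setminus Y')\cup\{x\}$ satisfy $u(P')+u(Q')\geq u(P)+u(Q)$. Neither $P'$ nor $Q$ contains $x$, so $q(P')+p(Q')=p(P)+q(Q)$. Hence
\[
u_q(P')+u_p(Q')\geq u_q(Q)+u_p(P).
\]
Since $u_p(Q')\leq u_p(P)$, the bundle $P'$ is a $q$-demand, so $P'=Q$.

Thus, when the price of $x$ rises, the agent either keeps his bundle, or drops $x$ and adds at most one other item. Symmetrically, when the price of $x$ falls, he either keeps his bundle, or adds $x$ and drops at most one other item.

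In the general case, move from $p$ to $q$ one coordinate at a time. By adding the same small vector to $p$ and $q$, we may assume that all intermediate demands are unique. Each step raises a price in $J$ or lowers a price outside $J$. In both cases the number of demanded items in $J$ does not increase, and the number outside $J$ does not decrease. This proves (a). In (b), every step raises a price in $J$, so it drops no item outside $J$ and does not enlarge the bundle.
\end{proof}

\section{Uniform-Supply Equilibria}\label{sec:uniform}
In this section and the next two, all agents are GS unless stated otherwise. Let $L:=\lceil\log_2n\rceil$, and let $s_\ell:=\min(2^\ell,n)$ for $\ell=0,\dots,L$. Apply Lemma \ref{lem:eq} with a supply of $s_\ell$ units of every item. Denote the resulting bundles by $R^\ell_1,\dots,R^\ell_n$ and the prices by $c^\ell$. Since $s_L=n$, we have $R_i^L=M$ for all $i$.

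\begin{definition}
The \textbf{importance} of agent $i$ is
$\displaystyle\tau_i:=\sum_{\ell=0}^L\frac{|R_i^\ell|}{s_\ell}$.
\end{definition}
Every importance is positive. Since $\sum_i|R_i^\ell|=ms_\ell$ for each $\ell$,
\begin{equation}\label{eq:total}
\sum_i\tau_i=m(L+1).
\end{equation}

Call $p$ \emph{regular} if it is generic and $p_x\neq c^\ell_x$ for all $x$ and $\ell$. Every generic vector has a nearby regular vector with the same demands. The next lemma says that $p$ undercuts $c^\ell$ on only a few items, and that the prices of these items determine the demand of every agent, up to an error that does not depend on $p$.

\begin{lemma}\label{lem:levels}
Let $p$ be regular. Define $J_\ell:=\{x:p_x<c_x^\ell\}$ for $\ell<L$, and $J_L:=\emptyset$. Let $Y_i^\ell:=P_i(p|J_\ell)$. Then, for all $i$ and $\ell$:

(a) $|J_\ell|\leq H(p)/s_\ell$.

(b) $|Y_i^\ell|\leq|P_i(p)|$.

(c) $\norm{P_i(p)-Y_i^\ell}\leq2|R_i^\ell|$.
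\end{lemma}
\begin{proof}
For $\ell=L$ the claims hold since $Y_i^L=\emptyset$ and $R_i^L=M$. Fix $\ell<L$ and an agent $i$, and write $J,P,Y,R$ for $J_\ell,P_i(p),Y_i^\ell,R_i^\ell$.

Starting from $c^\ell$, slightly lower the prices in $R$ and slightly raise the others. At the resulting vector, $R$ is the unique demand. This vector is still above $p$ on $J$ and below $p$ outside $J$. By Lemma \ref{lem:flow}(a),
\begin{equation}\label{eq:cut}
|R\cap J|\leq|P\cap J|\qquad\text{and}\qquad|P\setminus J|\leq|R\setminus J|.
\end{equation}
Sum the first inequality over all agents. Each item belongs to exactly $s_\ell$ of the bundles $R_i^\ell$, so the left side adds up to $s_\ell|J|$. The right side adds up to at most $H(p)$. This proves (a).

Next, starting from $p$, raise the prices outside $J$ until they are prohibitive. The unique demand becomes $Y$. Lemma \ref{lem:flow}(b), applied to the set $M\setminus J$, gives $P\cap J\subseteq Y$ and $|Y|\leq|P|$. This proves (b). It also shows that $P\setminus Y=P\setminus J$ and $|Y\setminus P|\leq|P\setminus Y|$. By \eqref{eq:cut}, $\norm{P-Y}\leq2|P\setminus J|\leq2|R|$, which proves (c).
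\end{proof}

\section{Sampling by Importance}
In this section, each agent $i$ is sampled independently with some probability $\pi_i\in(0,1]$. His weight $w_i$ is $1/\pi_i$ if he is sampled, and $0$ otherwise. Let $I:=\{i:\pi_i<1\}$. Agents outside $I$ have $w_i=1$ and cause no error.

The first two lemmas hold for arbitrary valuations. Counting arguments similar to the first one underlie the sample bounds of \cite{Hsu16}.

\begin{definition}
A \textbf{profile on $J$} is a list $\big(P_1(p|J),\dots,P_n(p|J)\big)$ for some generic $p$.
\end{definition}

\begin{lemma}\label{lem:count}
If the population has at most $d$ distinct valuations, then there are at most $(d+1)^{|J|}$ profiles on $J$.
\end{lemma}
\begin{proof}
Keep one agent of each valuation. The sum of their bundles lies in $\{0,\dots,d\}^J$, so it suffices to show that this sum determines the profile. Suppose that $p$ and $q$ give different profiles $(Y_i)$ and $(Y_i')$ with the same sum. At the prices $p$, the first profile has a strictly larger total net-utility. The total payments are equal, so $\sum_iu_i(Y_i)>\sum_iu_i(Y'_i)$. The same argument at $q$ gives the opposite inequality, a contradiction.
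\end{proof}

For a list of vectors $Z=(Z_1,\dots,Z_n)$ in $\mathbb{R}^M$, define
\[
B(Z):=\max_{i\in I}\frac{\norm{Z_i}}{\pi_i},\qquad V(Z):=\sum_{i\in I}\frac{\norm{Z_i}^2}{\pi_i},
\]
where both are $0$ if $I$ is empty.

\begin{lemma}\label{lem:bern}
Let $Z_1,\dots,Z_n$ be fixed vectors supported on a common set of at most $a$ items, and let $t>0$. With probability at least $1-2^ae^{-t}$,
\begin{equation}\label{eq:bern}
\Big\lVert\sum_i(w_i-1)Z_i\Big\rVert_1\leq\sqrt{2tV(Z)}+\tfrac23\,tB(Z).
\end{equation}
\end{lemma}
\begin{proof}
Fix a sign vector $\sigma$ on the common support. The variables $(w_i-1)\langle\sigma,Z_i\rangle$ for $i\in I$ are independent and have mean zero. They are bounded in absolute value by $B(Z)$, and their total variance is at most $V(Z)$. By Bernstein's inequality \cite{BLM13}, their sum exceeds the right side of \eqref{eq:bern} with probability at most $e^{-t}$. The $\ell_1$ norm is the maximum of this sum over at most $2^a$ sign vectors.
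\end{proof}

\begin{lemma}\label{lem:sample}
Consider a GS population with at most $d$ distinct valuations, and let $\eps,\delta\in(0,1)$. Define
\[
\Lambda:=\ln(24md/\delta),\qquad\mu:=\log_2(8m),\qquad K:=\lceil64\Lambda\mu/\eps^2\rceil.
\]
If $\pi_i\geq\min(1,K\tau_i)$ for all $i$, then $w$ is an $\eps$-panel with probability at least $1-\delta/2$.
\end{lemma}
\begin{proof}
\textbf{Step 1: one event for all prices.}
Consider two sets $J,J'$ with $a:=|J|+|J'|\geq1$, a profile $(Y_i)$ on $J$, and a profile $(Y'_i)$ on $J'$. Apply Lemma \ref{lem:bern} with $Z_i=Y_i-Y_i'$ and $t=a\Lambda$. For a given $a$, there are $\binom{2m}{a}\leq(2m)^a$ pairs of sets. By Lemma \ref{lem:count}, each has at most $(d+1)^a\leq(2d)^a$ pairs of profiles. So the probability that \eqref{eq:bern} fails for some choice is at most
\[
\sum_{a\geq1}(8md)^ae^{-a\Lambda}=\sum_{a\geq1}(\delta/3)^a\leq\delta/2.
\]
From now on, assume that \eqref{eq:bern} holds for all these choices. It holds trivially when $a=0$.

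\textbf{Step 2: a telescopic sum.}
It suffices to consider a regular $p$. Write $H:=H(p)$ and $P_i:=P_i(p)$, and take $J_\ell$ and $Y_i^\ell$ from Lemma \ref{lem:levels}. For $0\leq\ell<L$, define
\[
Z_i^\ell:=Y_i^\ell-Y_i^{\ell+1},\qquad a_\ell:=|J_\ell|+|J_{\ell+1}|.
\]
If $i\in I$ then $K\tau_i\leq\pi_i<1$. Since $|R_i^0|\leq\tau_i<1$, we have $R_i^0=\emptyset$, and Lemma \ref{lem:levels}(c) gives $Y_i^0=P_i$. Also $Y_i^L=\emptyset$. Hence
\[
D_w(p)-D(p)=\sum_{\ell<L}\ \sum_{i\in I}(w_i-1)Z_i^\ell,
\]
and by Step 1,
\begin{equation}\label{eq:chain}
\norm{D_w(p)-D(p)}\leq\sum_{\ell<L}\Big(\sqrt{2\Lambda a_\ell V(Z^\ell)}+\tfrac23\Lambda a_\ell B(Z^\ell)\Big).
\end{equation}

\textbf{Step 3: coarse levels involve few items.}
For $\ell<L$ we have $s_\ell=2^\ell$. By Lemma \ref{lem:levels}(a), $a_\ell\leq2\min(m,H/s_\ell)$, and $a_\ell=0$ when $s_\ell>H$. Consider the sum of $a_\ell s_\ell$. The levels with $s_\ell\leq H/m$ contribute at most $2m\cdot 2H/m=4H$. There are at most $1+\log_2m$ levels with $H/m<s_\ell\leq H$, and each contributes at most $2H$. Therefore
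\begin{equation}\label{eq:items}
\sum_{\ell<L}a_\ell s_\ell\leq2\mu H.
\end{equation}

\textbf{Step 4: fine levels involve small changes.}
Let $r_i^\ell:=|R_i^\ell|+|R_i^{\ell+1}|$. Since $s_{\ell+1}\leq2s_\ell$,
\[
\frac{r_i^\ell}{s_\ell}\leq\frac{|R_i^\ell|}{s_\ell}+2\,\frac{|R_i^{\ell+1}|}{s_{\ell+1}}.
\]
So $r_i^\ell\leq2s_\ell\tau_i$ and $\sum_{\ell<L}r_i^\ell/s_\ell\leq3\tau_i$. Parts (b) and (c) of Lemma \ref{lem:levels} give $\norm{Z_i^\ell}\leq2|P_i|$ and $\norm{Z_i^\ell}\leq2r_i^\ell$. Using $\pi_i\geq K\tau_i$ for $i\in I$, we get
\begin{equation}\label{eq:var}
B(Z^\ell)\leq\frac{4s_\ell}{K},\qquad
\sum_{\ell<L}\frac{V(Z^\ell)}{s_\ell}\leq\sum_{i\in I}\frac{4|P_i|}{K\tau_i}\sum_{\ell<L}\frac{r_i^\ell}{s_\ell}\leq\frac{12H}{K}.
\end{equation}

\textbf{Step 5: adding the levels.}
In \eqref{eq:chain}, write $a_\ell V(Z^\ell)=(a_\ell s_\ell)\cdot(V(Z^\ell)/s_\ell)$ and apply the Cauchy--Schwarz inequality. By \eqref{eq:items} and \eqref{eq:var},
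\[
\norm{D_w(p)-D(p)}\leq\sqrt{2\Lambda\cdot2\mu H\cdot\frac{12H}{K}}+\frac{16\Lambda\mu H}{3K}
\leq\Big(\frac{\sqrt3}{2}\,\eps+\frac{\eps^2}{12}\Big)H\leq\eps H.\qedhere
\]
\end{proof}

\begin{remark}
Lemma \ref{lem:sample} also says when random halving is accurate. By \eqref{eq:total}, at most $2Km(L+1)$ agents have $K\tau_i>1/2$. Keep these agents. Keep each of the others with probability $1/2$ and double his weight. With probability at least $1-\delta/2$, the result is an $\eps$-panel.
\end{remark}

\section{Near-Linear Panels (Main Result)}
\begin{theorem}\label{thm:main}
Let $m,n\geq2$ and $\eps,\delta\in(0,1/2]$. Every population of $n$ GS agents over $m$ items has an $\eps$-panel with integer weights and size
\[
O\Big(\frac{m\,\log m\,\log n}{\eps^2}\,\log\frac{m\log n}{\eps\delta}\Big).
\]
A randomized polynomial-time algorithm using value queries finds such a panel with probability at least $1-\delta$.
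\end{theorem}
\begin{proof}
We first describe one round of sampling. Compute the allocations of Section \ref{sec:uniform} and the importances. With $K$ as in Lemma \ref{lem:sample}, define
\[
\pi_i:=\frac{1}{\max\big(1,\lfloor1/(K\tau_i)\rfloor\big)}.
\]
Then the weights are integers, and $\min(1,K\tau_i)\leq\pi_i\leq2K\tau_i$. By \eqref{eq:total}, the expected size is at most $N:=2Km(L+1)$. By the Chernoff bound, the size exceeds $2N$ with probability at most $e^{-N/3}\leq e^{-\Lambda}\leq\delta/2$. So with probability at least $1-\delta$, the round gives an $\eps$-panel of size
\begin{equation}\label{eq:round}
O\big(\eps^{-2}\,m\log m\,\log n\,\log(md/\delta)\big).
\end{equation}
At sufficiently negative prices all agents demand $M$. Hence the total weight of any $\eps$-panel is at most $(1+\eps)n$.

Now run two rounds, each with parameters $\eps/3$ and $\delta/2$. The first round uses $d=n$. If it succeeds, its output $w'$ is a population of at most $2n$ agents with only
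\[
d'=O\big(\eps^{-2}m\log m\,\log n\,\log(mn/\delta)\big)
\]
distinct valuations. (If the output violates these bounds, the algorithm stops.) The second round is applied to this population with $d=d'$. Let $w_i$ be the total weight that it gives to the copies of agent $i$. Since $\log(md'/\delta)=O\big(\log(m\log n/(\eps\delta))\big)$, the size of $w$ is as claimed, by \eqref{eq:round}. Finally, for every generic $p$,
\[
\norm{D_w(p)-D(p)}\leq\frac\eps3\norm{D_{w'}(p)}+\frac\eps3H(p)\leq\frac\eps3\Big(2+\frac\eps3\Big)H(p)\leq\eps H(p).
\]
Each round solves $O(\log n)$ allocation problems with at most $2n$ agents, so the running time is polynomial by Lemma \ref{lem:eq}.
\end{proof}

\section{Surplus, Welfare and Equilibrium Prices}
The \emph{surplus} of a population at prices $p$ is $F(p):=\sum_i\max_X\big(u_i(X)-p(X)\big)$. We write $F_w(p)$ for the corresponding weighted sum.

\begin{lemma}\label{lem:surplus}
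If $w$ is an $\eps$-panel, then $|F_w(p)-F(p)|\leq\eps F(p)$ for every $p\in\mathbb{R}^M$.
\end{lemma}
\begin{proof}
By continuity we may assume that $p$ is generic. Raise all prices by the same amount $t\geq0$. The vector $p+t\mathbf1$ is generic for all but finitely many $t$. The surplus of agent $i$ falls at rate $|P_i(p+t\mathbf1)|$, and it is zero for large $t$. Hence
\[
F(p)=\int_0^\infty\norm{D(p+t\mathbf1)}\,dt,\qquad F_w(p)=\int_0^\infty\norm{D_w(p+t\mathbf1)}\,dt.
\]
The two integrands differ by at most $\eps$ times the first one.
\end{proof}

For a supply $b\in\mathbb{Z}^M_{\geq0}$, the \emph{optimal welfare} $W(b)$ is the maximum of $\sum_iu_i(X_i)$ subject to $\sum_iX_i\leq b$. An \emph{equilibrium} for $b$ consists of prices $p\geq0$ and $p$-demands whose sum $y$ satisfies $y\leq b$, with $y_x=b_x$ whenever $p_x>0$.

A \emph{GS seller} has a cost function $\kappa:2^M\to\mathbb{R}$ such that $-\kappa$ is a GS valuation. At prices $p$, he sells what an agent with valuation $-\kappa$ would buy at prices $-p$. So Theorem \ref{thm:main} also gives panels of sellers. The \emph{optimal gain-from-trade} is the maximum of the buyers' total value minus the sellers' total cost, over all trades in which the quantities bought and sold are equal.

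\begin{theorem}\label{thm:use}
Let $\eps<1$, and let $w$ be an $\eps$-panel with integer weights of a population of GS buyers.

(a) For every supply $b$, the optimal welfare of the panel is within a factor $1\pm\eps$ of $W(b)$.

(b) Take an equilibrium of the panel for any supply $b$, with prices $p$ and sold quantities $y$. The agents of the full population can choose $p$-demands, breaking ties by a lottery, so that their expected aggregate demand $\bar y$ satisfies $\norm{\bar y-y}\leq\frac{\eps}{1-\eps}\norm{b}$.

(c) Given also an $\eps$-panel with integer weights of a population of GS sellers, the optimal gain-from-trade between the two panels is within a factor $1\pm\eps$ of that between the two populations.
\end{theorem}
\begin{proof}
(a) Add more than $\max_xb_x$ agents with valuation zero and apply Lemma \ref{lem:eq}. No price is negative, since otherwise the added agents would exceed the supply. The added agents take only items of price zero. So we obtain an equilibrium for $b$, and its welfare is $F(p)+p\cdot b$. Conversely, $W(b)\leq F(p)+p\cdot b$ for all $p\geq0$. Hence
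\[
W(b)=\min_{p\geq0}\big(F(p)+p\cdot b\big).
\]
The same formula holds for the panel, and the claim follows from Lemma \ref{lem:surplus}.

(b) The vector $y$ lies in the polytope $\sum_iw_i\operatorname{conv}\{p\text{-demands of }i\}$. Write $y=\sum_k\lambda_ky^k$ as a convex combination of vertices. Each $y^k$ is the unique minimizer over this polytope of some linear function $g^k$, which we may choose to take distinct values on distinct bundles. For small $\eta>0$, the vector $p^k:=p+\eta g^k$ is generic, and $P_i(p^k)$ is the $p$-demand of $i$ that minimizes $g^k$. So $D_w(p^k)=y^k$.

With probability $\lambda_k$, let every agent $i$ choose $P_i(p^k)$. Then $\bar y=\sum_k\lambda_kD(p^k)$, and
\[
\norm{\bar y-y}\leq\eps\sum_k\lambda_kH(p^k)=\eps\norm{\bar y}\leq\eps\norm{b}+\eps\norm{\bar y-y}.
\]
Rearranging gives the claim.

(c) Let $F^S$ be the surplus function of the valuations $-\kappa$. For every $p$, the optimal gain-from-trade is at most $F(p)+F^S(-p)$. Equality holds for some $p$. To see this, view each seller as an agent who owns $M$ and values keeping $X$ at $\kappa(M)-\kappa(M\setminus X)$. This valuation is GS, since \mconcy{} is invariant under taking complements. Lemma \ref{lem:eq} then gives prices at which all traders are at their optimum and the market clears. So the optimal gain-from-trade equals $\min_p\big(F(p)+F^S(-p)\big)$, and likewise for the panels. Apply Lemma \ref{lem:surplus} to both terms.
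\end{proof}

\section{Lower Bounds and Non-GS Valuations}
We first show that the factors $m$, $\log n$ and $\eps^{-2}$ in Theorem \ref{thm:main} are all necessary, even for preserving only the surplus. The factor $m/\eps^2$ arises as it does for cut sparsifiers \cite{ACK16,CKST19}.

\begin{theorem}\label{thm:lower}
Let $m^{-1/2}\leq\eps\leq1/306$ and $n\geq2m/\eps^2$. There is a population of $n$ unit-demand agents over $m$ items such that every $w\in\mathbb{R}^n_{\geq0}$ satisfying $|F_w(p)-F(p)|\leq\eps F(p)$ for all $p\geq0$ has size
\[
\Omega\big(\eps^{-2}\,m\log(\eps^2n/m)\big).
\]
In particular, this holds for every $\eps$-panel.
\end{theorem}
\begin{proof}
Let $k:=\lfloor(306\eps)^{-2}\rfloor$ and $T:=\lfloor\log_2(\eps^2n/m)\rfloor$. Then $1\leq k\leq m/2$ and $T\geq1$. Form $\lfloor m/(2k)\rfloor$ disjoint blocks of items. Each block consists of two disjoint sets $A,A'$ of $k$ items.

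For every block, every $(x,y)\in A\times A'$ and every $t\in\{1,\dots,T\}$, create $2^t$ agents of \emph{type} $(t,x,y)$. They value a bundle at $T+1-t$ if it contains $x$ or $y$, and at $0$ otherwise. This uses at most $mk2^T\leq n$ agents. The remaining agents have valuation zero.

Fix a block. Let $e_t(x,y)$ be the total weight of type $(t,x,y)$, minus $2^t$. For $S\subseteq A\cup A'$, let $g_t(S)$ be the sum of $e_t(x,y)$ over the pairs with $\{x,y\}\cap S\neq\emptyset$. Set the price of the items in $S$ to $T-t$, and all other prices to $T$. An agent of type $(t',x,y)$ has surplus $t-t'+1$ if $t'\leq t$ and $\{x,y\}$ meets $S$. All other agents have surplus zero. So $F(p)\leq4k^22^t$, and the error $F_w(p)-F(p)$ equals
\[
G_t(S):=\sum_{t'\leq t}(t-t'+1)\,g_{t'}(S).
\]
Thus $|G_t(S)|\leq4\eps k^22^t$. With $G_0=G_{-1}=0$ we have $g_t=G_t-2G_{t-1}+G_{t-2}$, so $|g_t(S)|\leq9\eps k^22^t$.

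For $S\subseteq A$ and $S'\subseteq A'$, the sum of $e_t$ over $S\times S'$ equals $g_t(S)+g_t(S')-g_t(S\cup S')$. Its absolute value is therefore at most $27\eps k^22^t$. Splitting $A\times A'$ into four such products gives, for all sign vectors $\sigma$ and $\rho$,
\begin{equation}\label{eq:signs}
\sum_{x,y}\sigma_x\rho_y\,e_t(x,y)\leq108\,\eps k^22^t.
\end{equation}

Let $z_x$ be the number of items $y$ for which type $(t,x,y)$ has total weight zero. For these types, $e_t(x,y)=-2^t$. Choose $\rho$ uniformly at random, and let $\sigma_x$ be the sign of $\sum_y\rho_ye_t(x,y)$. By Khintchine's inequality \cite{Szarek76}, the expectation of the left side of \eqref{eq:signs} is at least
\[
\sum_x\Big(\frac12\sum_ye_t(x,y)^2\Big)^{1/2}\geq2^t\sum_x\sqrt{z_x/2}\geq\frac{2^t}{\sqrt{2k}}\sum_xz_x.
\]
Hence $\sum_xz_x\leq108\,\eps\sqrt{2k}\cdot k^2\leq k^2/2$. So in every block and for every $t$, at least $k^2/2$ types have positive weight. The size is at least $\lfloor m/(2k)\rfloor\cdot Tk^2/2\geq mkT/8$. The last claim of the theorem follows from Lemma \ref{lem:surplus}.
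\end{proof}

We now drop the GS condition. A valuation is \emph{subadditive} if $u(X\cup Y)\leq u(X)+u(Y)$ for disjoint $X,Y$. It is \emph{budget-additive} if it is the minimum of a non-negative constant and a non-negative additive function. Budget-additive valuations are submodular, and submodular valuations are subadditive.

\begin{theorem}\label{thm:beyond}
(a) For $\eps\in(0,1)$, every population of $n\geq2$ subadditive agents has an $\eps$-panel of size $O(\eps^{-2}m^2\log^2n)$.

(b) For every large enough $m$, there is a population of $O(m^2)$ budget-additive agents in which every $\frac13$-panel has size $\Omega(m^2/\log m)$.

(c) For $m\geq2$, there is a population of $\binom{m}{\lfloor m/2\rfloor}$ single-minded agents in which every $\eps$-panel with $\eps<1$ contains all the agents.
\end{theorem}
\begin{proof}
(a) For each item $x$, order the agents by decreasing $u_i(\{x\})$, and let $k_x(i)\in\{1,\dots,n\}$ be the position of agent $i$. Define $\tau'_i:=\sum_x1/k_x(i)$. Then $\sum_i\tau_i'\leq m(1+\ln n)$.

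Suppose that $p$ is generic and $x\in P_i(p)$. By subadditivity,
\[
p_x<u_i(P_i(p))-u_i(P_i(p)\setminus\{x\})\leq u_i(\{x\}).
\]
So the first $k_x(i)$ agents in the order for $x$ all have non-empty demands, and $H(p)\geq k_x(i)$. Summing $1\leq H(p)/k_x(i)$ over $x\in P_i(p)$ gives $|P_i(p)|\leq\tau'_iH(p)$.

Let $t:=m\ln(2n+2)+2$ and $K':=4t/\eps^2$, and sample with $\pi_i:=\min(1,K'\tau'_i)$. The profile $Z=(P_i(p))_i$ satisfies $B(Z)\leq H(p)/K'$ and $V(Z)\leq H(p)^2/K'$. By Lemmas \ref{lem:count} and \ref{lem:bern}, with probability at least $1-e^{-2}$ the error at every generic $p$ is at most $(\eps/\sqrt2+\eps^2/6)H(p)\leq\eps H(p)$. By Markov's inequality, with probability at least $1/2$ the size is at most $2K'm(1+\ln n)$. So both events occur with positive probability.

(b) Let $k=2^h$ be the largest power of two not exceeding $m/2$, and let $g:=\lfloor(m/2-1)/(2h)\rfloor$. Set aside one item $z$, a set $C$ of $k$ items, and $g$ \emph{groups} of items. Each group consists of $h$ pairs. An \emph{address} in a group is a choice of one item from each of its pairs, so each group has $k$ addresses.

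There is one agent for each address in each group, so $n=gk=\Theta(m^2/\log m)$. Let $A$ be the union of $C$ and the agent's address. He values a bundle $X$ at $2|A|$ if $z\in X$, and at $2|X\cap A|$ otherwise. This valuation is budget-additive.

Suppose that $w$ has size less than $gk/2$. Then $g'>g/2$ groups contain an agent of weight zero. Select one such agent in each of these groups. Give the price $1/(4m)$ to the items of $C$ and of the selected addresses, the price $1/2$ to $z$, and the price $1$ to all other items.

The demand of an agent is either his set $A$ or $\{z\}$, whichever is cheaper. For a selected agent, $A$ costs at most $1/4$. For any other agent, $A$ costs at least $1$. So the selected agents demand their sets $A$, and all others demand $\{z\}$. These demands are unique, so they persist at a nearby generic vector $p$. The panel demands only $z$, and hence its error is at least $g'(k+h)$. But
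\[
H(p)\leq gk+g'(k+h)<3g'(k+h),
\]
so $w$ is not a $\frac13$-panel.

(c) For every set $A$ of $\lfloor m/2\rfloor$ items, create an agent who values the supersets of $A$ at $1$ and all other bundles at $0$. At generic prices that are close to $1/(2m)$ on $A$ and close to $2$ elsewhere, he is the only agent with a non-empty demand. So his weight must be positive.
\end{proof}

\section{Remark}
The error in Theorem \ref{thm:main} is measured against the total demand. One cannot ask for a small relative error in the demand for each item separately. Take two items $x,y$ and $n$ unit-demand agents, where agent $i$ values $x$ at $i$ and $y$ at $2i$. At prices near $p_x=i-1/2$ and $p_y=2i$, agent $i$ is the only one who demands $x$. So such a panel would have to contain everybody.

Three questions remain open. First, for large $n$, our upper and lower bounds differ by a factor of order $\log m\cdot\log(m\log n/\eps)$. Second, Theorem \ref{thm:use}(c) treats buyers and sellers separately, and we do not know the optimal panel size for traders who both buy and sell. Third, the importances depend on the reports of all agents, so we make no claim about incentives. It would be interesting to use them in a truthful mechanism.

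\end{document}
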